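# Learning Proxy Metrics Across Many Weak Experiments After Peeking

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxies for an insensitive primary metric are often learned from the covariance of true treatment effects in an archive of past experiments. The usual estimators treat sample sizes as fixed, yet teams look at results before deciding whether to keep running. We ask what remains learnable when each experiment may have been extended by up to a fraction $\delta$ of its planned size, under its own unknown rule, and only final estimates and sample sizes are kept. In a Gaussian model, the covariance matrix is no longer identified. For effects of at most $b$ standard errors, its minimax error with infinitely many experiments has exact order $\delta b^2\min\{1/b,\log\log(16/\delta)\}$. Its null space can still be learned. When secondary metrics mediate all effects, a version of Limited Information Maximum Likelihood (LIML) built on Wald's martingale recovers the proxy weights from $K$ experiments at the minimax rate $\delta/\sqrt{\log K}$. The same criterion gives a test for direct effects whose detection threshold is optimal, including the constant. If experiments may be doubled, this threshold is $\log^2\big(\frac{1+\sqrt5}{2}\big)/\log K$.

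## 1 Introduction

Experimentation platforms often care about a primary metric $Y$ that is too noisy to measure well in any one experiment. A common remedy is to combine more sensitive secondary metrics $S$ into a proxy, with weights learned from past experiments. Bibaut, Chou, Ejdemyr and Kallus [4] organize this task around $\Lambda_K$, the covariance matrix of the true effects in $K$ experiments. Their Total Covariance (TC) estimator recovers $\Lambda_K$ by subtracting sampling noise, and LIML with known noise covariance (LIMLK) recovers its smallest eigenvector. Both need only experiment-level summaries. LIMLK finds the structural weights when $S$ mediates every effect. TC also tolerates direct effects that are uncorrelated with the effects on $S$, in line with results on many invalid instruments [8, 9].

These guarantees take sample sizes as given. But a team that believes in its treatment, and sees a disappointing number on the planned end date, may leave the experiment running. The final sample size then depends on both the noise and the true effect. Practitioners list such judgment calls among the possible biases of experiment archives [13, §5.3].

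Each kind of dependence is manageable alone. Sample sizes that are related to the effects but chosen in advance, as in [6], leave noise subtraction valid. Data-dependent stopping creates artificial heterogeneity in meta-analyses [7], but Adusumilli, Gu and Tao [1] show that likelihood-based estimation of the effect distribution survives it. Their argument factors the rule out of the likelihood, so the rule must carry no information about the effect beyond the data. We allow both kinds of dependence together, which to our knowledge has not been studied for these estimands.

Our first question is how much of $\Lambda_K$ such an archive determines. We find the limiting minimax error up to constants (Proposition 3). It is positive for every $\delta>0$, and no estimator retains the robustness to direct effects that TC has at fixed sample sizes.

Our second question is whether a proxy can be learned and validated nonetheless. It can, because a linear combination of metrics on which every effect vanishes is a driftless Brownian motion, and bounded extensions cannot fully disguise a drift. This gives an estimator of the proxy weights with the minimax rate (Proposition 5). It also gives a test for direct effects, a problem raised in [4], with an exactly optimal detection threshold (Proposition 6).

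We proceed in four steps:

- Section 2 defines the model and the parameters.
- Section 3 describes what stopping rules can and cannot do to the law of the archive.
- Section 4 treats the covariance matrix.
- Section 5 treats the proxy weights and the test.

## 2 Statistical Setup and Notation

### 2.1 Data

There are $K$ experiments, each planned for $n$ units, and $G\ge2$ metrics $(S,Y)$. As for TC and LIMLK in [4], the unit-level noise covariance $\Omega$ is common and known, so an estimate at the planned size has covariance $4\Omega/n$. We make this matrix the identity by whitening $S$ and replacing $Y$ with its standardized residual from the noise regression on $S$. Effects are then measured in standard errors, and the slopes defined below change by a known affine bijection.

**Assumption 1 (Gaussian accrual).** After $sn$ units, the estimate in experiment $t$ is $X_t(s)/s$, where
$$X_t(s)=s\,\tau(t)+B_t(s).$$
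Here $\tau(t)=(\tau_S(t),\tau_Y(t))$ is the nonrandom vector of true effects and $B_t$ is a standard Brownian motion in $\mathbb R^G$.

**Assumption 2 (Bounded extension).** Let $R=1+\delta$, with $\delta\in(0,1]$ known. Experiment $t$ ends at a possibly randomized stopping time $N_t\in[1,R]$ of its own path. Paths and randomizations are independent across experiments.

**Assumption 3 (Weak effects).** $\|\tau(t)\|\le b$ for all $t$, where $0<b\le1$.

We observe only the *records* $(N_t,X_t)$, where $X_t=X_t(N_t)$. The rules are unknown and may differ across experiments, so they may be related to the effects in any way. Let $\mathcal M_K(b)$ be the set of all configurations of effects and rules that satisfy these assumptions.

### 2.2 Statistical Parameters

Let $\bar\tau$ be the average effect and
$$\Lambda_K=\frac1K\sum_{t=1}^K(\tau(t)-\bar\tau)(\tau(t)-\bar\tau)^\top .$$
The two estimands of [4] are the ordinary and total least squares slopes
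$$\theta_1=\Lambda_{SS,K}^{-1}\Lambda_{SY,K},\qquad \theta_2=-v_S/v_Y,$$
where $v$ is an eigenvector for the smallest eigenvalue $\kappa_K$ of $\Lambda_K$.

In their linear structural model, $\tau_Y(t)=\beta^\top\tau_S(t)+\pi_Y(t)$, where $\pi_Y(t)$ is a direct effect. Suppose $\Lambda_{SS,K}$ is positive definite. If $\pi_Y$ is uncorrelated with $\tau_S$ (the INSIDE condition), then $\beta=\theta_1$, and $\kappa_K=0$ exactly when $\pi_Y$ is constant. Without direct effects, $\beta=\theta_1=\theta_2$ and $\beta^\top S$ is an unbiased proxy for $Y$.

### 2.3 Conventions

Limits are taken as $K\to\infty$ with all other parameters fixed. Positive constants $c,C$ depend only on $G$ unless stated otherwise, and $\asymp$ means equality up to such constants. Matrix norms are operator norms. We write $\phi_s$ for the $\mathcal N(0,s)$ density and $\phi=\phi_1$.

Our lower bounds use Le Cam's two-point method. A *population* is a law for one pair (effect, rule). Drawing $K$ pairs independently gives a prior on configurations, under which the records are i.i.d. and $\|\Lambda_K-\mathrm{Cov}(\tau)\|=O_P(K^{-1/2})$. If the laws of one record under two populations are $o(1/K)$ apart in total variation, the laws of the archives are $o(1)$ apart.

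Each construction involves one or two metrics. The other metrics receive independent effects, with the same law in both populations, and the rules ignore them. This leaves the total variation distance unchanged.

## 3 Stopping Rules and the Law of the Archive

### 3.1 What No Rule Can Hide

Our upper bounds rest on Wald's identity [15] and the function
$$\psi(z)=\tfrac12\big(e^{z}+e^{-Rz}\big),\qquad z\ge0 .$$

**Proposition 1.** *Let $W$ be the value of a unit-variance Brownian motion with drift $\mu$ at a stopping time $N\in[1,R]$.*

*(a) For every real $u$, $E\exp(uW-u^2N/2)$ lies between $e^{u\mu}$ and $e^{Ru\mu}$. Hence, for $u>0$, $E[\cosh(uW)e^{-u^2N/2}]$ is at least $\psi(u|\mu|)$, and it equals $1$ if $\mu=0$.*

*(b) The equation $\psi(z)=1$ has a unique positive root $c_\delta$. The function $\psi$ is below $1$ on $(0,c_\delta)$ and strictly increasing beyond $c_\delta$. Moreover, $c_\delta<\log2$ and $\delta/(1+\delta/2)^2\le c_\delta\le\delta$.*

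*(c) The function $x\mapsto\psi(\sqrt x)$ is convex.*

*Proof.* (a) Write $W=\mu N+B(N)$. Then
$$e^{uW-u^2N/2}=e^{u\mu N}\cdot e^{uB(N)-u^2N/2}.$$
The first factor lies between $e^{u\mu}$ and $e^{Ru\mu}$. The second is positive and has mean one by optional stopping.

(b) The function $\psi$ is strictly convex, with $\psi(0)=1$, $\psi'(0)<0$ and $\psi(\log2)>1$. This gives all but the last two inequalities. For those, write
$$\log\psi(z)=-\delta z/2+\log\cosh\big((1+\delta/2)z\big).$$
The bound $\log\cosh x\le x^2/2$ gives the lower bound on $c_\delta$. The bound $\log\cosh x\ge x^2/2-x^4/12$ gives $\log\psi(\delta)\ge\delta^3/2-27\delta^4/64>0$.

(c) We need $z\psi''(z)\ge\psi'(z)$, that is,
$$R(1+Rz)e^{-Rz}\ge(1-z)e^z .$$
This is clear for $z\ge1$, so let $z<1$. The left side is log-concave in $R$, so it suffices to check $R=1$ and $R=2$. At $R=1$ the inequality reads $z\ge\tanh z$. The left side at $R=2$ is at least its value at $R=1$, because $2+4z\ge(1+z)e^z$ holds at $z=0$ and $z=1$, and $(1+z)e^z$ is convex. ∎

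### 3.2 What a Rule Can Imitate

Consider a population whose rules decide at time $1$ whether to stop or to run until $R$. For $r\in\{1,R\}$, let $q_r$ be the sub-density of $X(1)+(r-1)\tau$ on the event $\{N=r\}$. We call $(q_1,q_R)$ the *profile*. The final value $X(N)$ is this variable plus independent Gaussian noise, so the total variation distance between two record laws is at most the $L^1$ distance between their profiles. If a fair coin decides, $q_r$ is half the density of $r\tau+Z$, with $Z$ standard normal.

The next result shows that rules related to the effects can reach many nearby profiles. Take $\tau=\xi w\in\mathbb R^2$, where $\xi$ is uniform on $[-a,a]$, $0<a\le1$, $w=(1,\varepsilon)$ and $|\varepsilon|\le1$. Let $p_r$ be the density of $r\tau+Z$ at $z=(x,y)$. Write $\partial_w=\partial_x+\varepsilon\partial_y$ and $L=1/a+|x|$.

**Proposition 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $H_1,H_R$ be continuously differentiable functions that vanish where $a|\varepsilon y|>1$ and satisfy*
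$$|H_r|\le c_0\,\delta\,p_r/L,\qquad|\partial_wH_r|\le c_0\,p_r .$$
*Then some family of rules indexed by $\xi$ has profile $q_r=\frac12(p_r+\partial_wH_r)$, $r\in\{1,R\}$.*

*Proof.* Let $f_r(\xi,z)$ be the joint density of $\xi$ and $r\tau+Z$, so that $f_R(\xi,z+\delta\xi w)=f_1(\xi,z)$. Put $d=a|x|-\xi x\ge0$. As a function of $\xi$, $f_r$ is proportional to $\exp(-rd+r\xi\varepsilon y-r^2\xi^2\|w\|^2/2)$. Where $a|\varepsilon y|\le1$, the last two terms of the exponent are bounded. Since $\int_{-a}^ae^{-rd}\,d\xi\asymp1/L$, in that region we have
$$f_r/p_r\asymp Le^{-rd},\qquad L(a-|\xi|)\le1+d. \tag{1}$$

Let $k(\xi\mid x)$ be the probability density on $[-a,a]$ proportional to $(a^2-\xi^2)e^{3\xi x}$. Integrating within distance $1/L$ of an endpoint where $d=0$ shows that $\int(a^2-\xi^2)e^{-3d}\,d\xi\ge ca/L^2$. Therefore
$$k\le CL(1+d)e^{-3d},\qquad|\partial_\xi k|\le CL^2(1+d)e^{-3d},\qquad|\partial_xk|\le6ak. \tag{2}$$

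Set $J_r(\xi,z)=H_r(z)k(\xi\mid x)$ and
$$D_1=(\partial_w-\delta^{-1}\partial_\xi)J_1,\qquad D_R=(\partial_w+\delta^{-1}\partial_\xi)J_R .$$
By (1), (2) and $r\le2$, we have $|D_r|\le Cc_0f_r\le f_r/2$ for small $c_0$. Since $J_r$ vanishes at $\xi=\pm a$,
$$\int D_r(\xi,z)\,d\xi=\partial_wH_r(z),\qquad\int D_1(\xi,z-\delta\xi w)\,d\xi=\int D_R(\xi,z+\delta\xi w)\,d\xi=0. \tag{3}$$
The last two integrals vanish because their integrands are total derivatives in $\xi$.

Now define
$$m(\xi,z)=\tfrac12\big[f_1(\xi,z)-D_1(\xi,z)+D_R(\xi,z+\delta\xi w)\big].$$
It lies between $0$ and $f_1(\xi,z)$, so we may extend the experiment with probability $m/f_1$, evaluated at $(\xi,X(1))$. Then $q_1(z)=\int(f_1-m)(\xi,z)\,d\xi$ and $q_R(z)=\int m(\xi,z-\delta\xi w)\,d\xi$. By (3), these have the stated form. ∎

## 4 Estimating Treatment Effect Covariances

### 4.1 A Naive Correction

It is tempting to use TC with the realized sample sizes, subtracting $K^{-1}\sum_tN_t^{-1}I$ from the empirical covariance $\widehat\Sigma_K$ of the estimates $X_t/N_t$.

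Let $G=2$, and extend an experiment to $R$ exactly when its two estimates at time $1$ have opposite signs. If all effects are zero, the limit of $\widehat\Sigma_K$ has diagonal entries $E[1/N]$ and off-diagonal entry
$$(1-R^{-2})\,E\max(Z_1Z_2,0)=(1-R^{-2})/\pi .$$
So TC reports a covariance of order $\delta$ where there is none. If the effects are instead $(\pm a,0)$, then $\beta=0$, but by continuity the probability limit of LIMLK tends to $1$ as $a\to0$.

### 4.2 The Best Attainable Error

Much of this bias can be removed when $b$ is small. The part that cannot has order
$$\Gamma(b,\delta)=\delta\,b^2\min\{1/b,\ \log\log(16/\delta)\}.$$

**Proposition 3.** *Let $\mathcal E_K=\inf_{\widehat\Lambda}\sup_{\mathcal M_K(b)}E\|\widehat\Lambda-\Lambda_K\|$. For all $b,\delta\in(0,1]$,*
$$c\,\Gamma(b,\delta)\le\liminf_K\mathcal E_K\le\limsup_K\mathcal E_K\le C\,\Gamma(b,\delta).$$
*The lower bound comes from two populations whose records have exactly the same law.*

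*Proof of the upper bound.* By polarization, it suffices to estimate $v^\top\Lambda_Kv$ for finitely many unit vectors $v$. Put $\mu_t=v^\top\tau(t)$ and $W_t=v^\top X_t$. We clip all estimates to their known ranges, so uniform bounds in probability suffice.

Since $EW_t=\mu_tEN_t$, the average of the $W_t$ estimates the average of the $\mu_t$ within $\delta b+o_P(1)$. The squared mean is thus estimated within $2\delta b^2+o_P(1)$, and $\delta b^2\le\Gamma$. For $K^{-1}\sum_t\mu_t^2$ we give two estimators, one for each term of the minimum.

The first is $K^{-1}\sum_t(W_t^2-N_t)$. It has variance $O(1/K)$, and Itô's formula gives
$$\big|E[W_t^2-N_t]-\mu_t^2\big|=\Big|2\mu_t\,E\int_1^{N_t}v^\top X_t(s)\,ds\Big|\le C\delta b .$$

For the second, let $m=\log(16/\delta)>e$ and
$$\widehat F(u)=\frac1K\sum_t\exp\Big(\frac{uW_t}b-\frac{u^2N_t}{2b^2}\Big),\qquad M(u)=\frac1K\sum_te^{u\mu_t/b}.$$
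Proposition 1(a) gives $|E\widehat F(u)-M(u)|\le\delta|u|e^{2|u|}$. The first two derivatives of the summands of $\widehat F$ have uniformly bounded variances on $[-m,m]$, so
$$\sup_{|u|\le m}|\widehat F'-E\widehat F'|\le|\widehat F'(0)-E\widehat F'(0)|+\int_{-m}^m|\widehat F''-E\widehat F''|=O_P(K^{-1/2}).$$
Also $\widehat F(0)=1$. Hence, with probability tending to one,
$$|\widehat F(u)-M(u)|\le2\delta|u|e^{2|u|}\quad\text{for all }|u|\le m. \tag{4}$$

Consider all laws on $[-1,1]$ whose moment generating functions satisfy (4) in place of $M$. Report $b^2$ times the supremum of their second moments, or zero if there are none. It remains to show that two such laws, with generating functions $M_1$ and $M_2$, have second moments within $C\delta\log m$.

The function $f(z)=(M_1(z)-M_2(z))/(4\delta z)$ is entire, and the second moments differ by $8\delta f'(0)$. We have $\log|f(x)|\le2|x|$ on $[-m,m]$, and $|f(z)|\le e^m/\delta\le e^{2m}$ on $|z|=m$. On the upper half-disc of radius $m$, with $z=|z|e^{i\vartheta}$, consider the harmonic function
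$$h(z)=\operatorname{Im}\Big[z\log\frac{iem}z\Big]=|z|\sin\vartheta\,\log\frac{em}{|z|}+|z|\Big(\frac\pi2-\vartheta\Big)\cos\vartheta .$$
It equals $\pi|x|/2$ on the diameter and is at least $m$ on the arc. By the maximum principle, $\log|f|\le2h$ in the half-disc. On $|z|=1/\log m$ we have $h\le5$. By conjugate symmetry, $|f|\le e^{10}$ on that whole circle, and Cauchy's estimate gives $|f'(0)|\le e^{10}\log m$.

*Proof of the lower bound.* We use Proposition 2 with $a=b$ and $\varepsilon=0$, and suppress the common factor $\phi(y)$. Only the first secondary metric has nonzero effects.

For an integer $m\ge1$ chosen below, let $\ell_m=\sum_{k\le m}1/k$ and
$$P(z)=\frac1{2i}\Big[\prod_{k=1}^m\Big(1+\frac{iz}{8k}\Big)-\prod_{k=1}^m\Big(1-\frac{iz}{8k}\Big)\Big].$$
This is an odd real polynomial with $P'(0)=\ell_m/8$. For real $u,v$, the product formula for $\sinh$ gives
$$|P(u+iv)|\le\prod_{k=1}^m\Big(1+\frac{u^2}{64k^2}\Big)^{1/2}\Big(1+\frac{|v|}{8k}\Big)\le e^{|u|/4+|v|\ell_m/8}. \tag{5}$$

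Let $g$ be the probability density proportional to $\exp(-1/(1-16\zeta^2))$ on $|\zeta|<1/4$. This standard bump satisfies $\|g^{(k)}\|_\infty\le C^{k+1}k!^2$. For a small constant $\eta>0$, put
$$j=\eta\,\delta\,P(-\partial_\zeta)\,g .$$
The coefficients of $P$ have absolute sum at most $2^m$, so $\|j'\|_\infty\le\eta\delta e^{C_1m^2}$ for an absolute constant $C_1$. Take the largest $m$ such that
$$b\,\ell_m\le1\qquad\text{and}\qquad C_1(m^2-1)\le\log(1/\delta).$$
The value $m=1$ always qualifies. For small $\eta$ we then have $\|j'\|_\infty\le c_0$. Since $m+1$ violates one of the two conditions, $\ell_m\ge c\min\{1/b,\log\log(16/\delta)\}$.

In the first population, the effect has density $(1+j'(\xi/b))/(2b)$ on $[-b,b]$, and a fair coin decides whether to extend. Integration by parts shows that its profile is $\frac12(p_r+H_r')$, where
$$H_r(x)=\frac{rb}2\int j(\zeta)\,\phi(x-rb\zeta)\,d\zeta,\qquad|H_r'|\le\|j'\|_\infty\,p_r\le c_0p_r .$$
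To bound $H_r$, move the derivatives from $g$ onto $\phi$ and use $(-1)^k\phi^{(k)}(x)=\phi(x)E(x+iZ)^k$:
$$H_r(x)=\frac{\eta\delta rb}2\int g(\zeta)\,\phi(x-rb\zeta)\,E\,P\big(rb(x-rb\zeta+iZ)\big)\,d\zeta .$$
By (5), $b\ell_m\le1$ and $|\zeta|\le1/4$, we get $|H_r(x)|\le C\eta\delta b\,\phi(x)e^{rb|x|/2}$. The effects of size at least $3b/4$ give $p_r(x)\ge c\,\phi(x)e^{3rb|x|/4}$. Hence
$$|H_r|\le C\eta\delta b\,e^{-b|x|/4}p_r\le C\eta\delta\,p_r/L .$$

For small $\eta$, Proposition 2 therefore supplies a second population, with uniform effects, that has the same profile. Both effect laws have mean zero because $j$ is odd. Their variances differ by
$$b^2\int\zeta\,j(\zeta)\,d\zeta=\eta\delta b^2P'(0)\ge c\,\Gamma(b,\delta).$$
The archives have the same law, so any estimator has limiting risk at least half this gap under one of the two priors. ∎

The iterated logarithm has the same origin as the factor $\log m$ in the Markov–Bernstein inequality of Nevai and Totik [10] for polynomials of degree $m$ under the weight $e^{-|x|}$.

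**Consequence for proxies.** Let $G=2$. Mix each of the two populations, in equal parts, with experiments that are never extended and have effects $\pm(b/2,b/2)$ with a fair sign. The records still have the same law. If $V$ is the variance of the effect before mixing, the covariance after mixing is
$$\frac12\begin{bmatrix}V+b^2/4&b^2/4\\ b^2/4&b^2/4\end{bmatrix}.$$
Both $\theta_1$ and $\theta_2$ are strictly decreasing in $V$, so neither is identified. Each mixture satisfies INSIDE with $\beta=\theta_1$. Thus, for every $\delta>0$, INSIDE alone admits no consistent estimator of $\beta$.

## 5 Estimating and Validating Proxies

Throughout this section we work in $\mathcal M_K(1)$ and write
$$\rho_K^2=\frac{(1+\delta)\,c_\delta^2}{2\log K}.$$
By Proposition 1(b), $\rho_K\asymp\delta/\sqrt{\log K}$ and $\rho_K\le\delta/\sqrt{\log K}$.

### 5.1 An Exponential LIML Criterion

LIMLK minimizes a sum of squared projections over directions. We keep the minimization and replace the square with a function whose mean, at zero drift, does not depend on the stopping rule. For $\|v\|=1$ and $|\alpha|\le1$, let
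$$Q(v,\alpha)=\frac1K\sum_{t=1}^K\cosh\big(u(v^\top X_t-\alpha N_t)\big)\,e^{-u^2N_t/2},$$
where
$$u^2=\frac{2(1-\eta_K)\log K}R,\qquad\eta_K=(\log K)^{-1/8}.$$
Each summand is a mixture martingale of the kind used by Robbins [11], and averaging is a standard way to merge such e-values [14]. Transforms evaluated at arguments of order $\sqrt{\log K}$ are familiar from the estimation of empirical nulls [5].

Define $\sigma^2(v,\alpha)=K^{-1}\sum_t(v^\top\tau(t)-\alpha)^2$, which is at least $v^\top\Lambda_Kv$.

**Proposition 4.** *With probability tending to one, uniformly over $\mathcal M_K(1)$:*

*(a) $Q(v,\alpha)\ge(1-C/\log K)\,\psi\big(u\,\sigma(v,\alpha)\big)$ for all $(v,\alpha)$;*

*(b) if $\kappa_K=0$, then $\min Q\le1+1/\log K$.*

*Proof.* Fix $(v,\alpha)$. The variable $W_t=v^\top X_t-\alpha N_t$ is a stopped Brownian motion with drift $v^\top\tau(t)-\alpha\in[-2,2]$. Proposition 1(a), Proposition 1(c) and Jensen's inequality give $EQ\ge\psi(u\sigma)$. If $\sigma=0$, then $EQ=1$.

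Let $T_t$ be the $t$-th summand and $p=1+\eta_K$. Since $\cosh^p x\le\cosh(px)$, Proposition 1(a) applied at $\pm pu$ gives
$$ET_t^p\le e^{p(p-1)u^2R/2}\,E\big[\cosh(puW_t)e^{-p^2u^2N_t/2}\big]\le K^{\eta_K-\eta_K^3}e^{8u}.$$
The von Bahr–Esseen inequality [3] states that $E|\sum_tU_t|^p\le2\sum_tE|U_t|^p$ for independent centered $U_t$ and $1\le p\le2$. It yields
$$E|Q-EQ|^p\le8K^{-\eta_K^3}e^{8u}=8\exp\big(8u-(\log K)^{5/8}\big),$$
which decays faster than every power of $1/\log K$.

Take a net for $(v,\alpha)$ with mesh $(\log K)^{-2}$ and at most $C(\log K)^{2G}$ points. If $\kappa_K=0$, add a point where $\sigma=0$. By Markov's inequality and a union bound, $|Q-EQ|\le1/\log K$ on the whole net with probability tending to one. This proves (b). Since $\psi\ge1/2$, it also proves (a) on the net.

Finally, with probability tending to one, $\max_t\sup_{s\le2}\|X_t(s)\|\le C\sqrt{\log K}$. The functions $\log\cosh$ and $\log\psi$ are Lipschitz. On this event, moving to the nearest net point changes both $\log Q$ and $\log\psi(u\sigma)$ by at most $C/\log K$. ∎

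### 5.2 Proxy Weights Without Direct Effects

Let $(\widehat v,\widehat\alpha)$ minimize $Q$, and set $\widehat\beta=-\widehat v_S/\widehat v_Y$ (or zero if $\widehat v_Y=0$). Let $\mathcal B_K(\lambda)\subset\mathcal M_K(1)$ consist of the configurations in which $\Lambda_{SS,K}\succeq\lambda I$ and, for some $\beta$ with $\|\beta\|\le1$, $\tau_Y(t)=\beta^\top\tau_S(t)$ for all $t$.

**Proposition 5.** *For $0<\lambda\le1/(6G)$,*
$$\sup_{\mathcal B_K(\lambda)}\Pr\Big(\|\widehat\beta-\beta\|>\frac{2\delta}{\sqrt{\lambda\log K}}\Big)\to0,$$
*while, with the infimum taken over all estimators,*
$$\liminf_K\ \inf_{\widetilde\beta}\ \sup_{\mathcal B_K(\lambda)}\Pr\Big(\|\widetilde\beta-\beta\|\ge\frac{c\,\delta}{\sqrt{\lambda\log K}}\Big)\ge\frac12 .$$

*Proof of the upper bound.* Here $\kappa_K=0$. On the event of Proposition 4, $\psi(u\sigma(\widehat v,\widehat\alpha))\le1+o(1)$, so $u\sigma(\widehat v,\widehat\alpha)\le c_\delta+o(1)$. Because $\widehat v^\top\tau(t)=(\widehat v_S+\widehat v_Y\beta)^\top\tau_S(t)$,
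$$\sqrt\lambda\,\|\widehat v_S+\widehat v_Y\beta\|\le\sigma(\widehat v,\widehat\alpha)\le(1+o(1))\rho_K .$$
As $\|\widehat v\|=1$ and $\|\beta\|\le1$, this forces $|\widehat v_Y|\ge2^{-1/2}-o(1)$. Dividing by $|\widehat v_Y|$ gives $\|\widehat\beta-\beta\|\le(\sqrt2+o(1))\rho_K/\sqrt\lambda$.

*Proof of the lower bound.* Let $a^2=6\lambda$, $A=2\sqrt{\log K}$ and $\varepsilon=\eta\delta/(aA)$, where $\eta$ is a small absolute constant. Take $K$ large enough that $\varepsilon\le1\le A$.

Give the secondary metrics independent effects, uniform on $[-a,a]$, and call the first one $\xi$. In the two populations, let $\tau_Y=\pm\varepsilon\xi$. Then $\|\tau\|^2\le Ga^2\le1$ and $\Lambda_{SS,K}\to2\lambda I$, so both priors concentrate on $\mathcal B_K(\lambda)$. Their values of $\beta$ are $2\varepsilon$ apart. It suffices to find rules whose profiles are $o(1/K)$ apart.

Let $p_r^\pm$ be the densities of Section 3.2 for $w_\pm=(1,\pm\varepsilon)$. Define
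$$\Delta_r(\xi,y)=\phi(y-r\varepsilon\xi)-\phi(y+r\varepsilon\xi),\qquad j_r(\xi,y)=\int_{-a}^\xi\Delta_r(\zeta,y)\,d\zeta,$$
$$F_r(x,y)=\frac r2\,E\big[j_r(\xi,y)\,\phi(x-r\xi)\big].$$
Since $\Delta_r$ is odd in $\xi$, $j_r$ vanishes at both $\xi=\pm a$. Integration by parts gives
$$p_r^+-p_r^-=E[\Delta_r(\xi,y)\phi(x-r\xi)]=2\,\partial_xF_r. \tag{6}$$

On the strip $|y|\le A+1$ we have $a\varepsilon(|y|+1)\le3\eta\delta\le1$. There $\phi(y\pm r\varepsilon\xi)\asymp\phi(y)$, and the mean value theorem gives
$$|\Delta_r|\le C\eta\delta\,\phi(y),\qquad|\partial_y\Delta_r|\le C\eta\delta A\,\phi(y).$$
The same bounds hold for $j_r$ and $\partial_yj_r$ with an extra factor $a-|\xi|$. By (1), the mean of $a-|\xi|$ under the conditional density $f_r/p_r$ is at most $C\int(1+d)e^{-d}\,d\xi\le C/L$. So on the strip, for either sign,
$$|F_r|\le C\eta\delta\,p_r^\pm/L,\qquad|\partial_xF_r|\le C\eta\delta\,p_r^\pm,\qquad|\partial_yF_r|\le C\eta\delta A\,p_r^\pm/L .$$

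Let $\chi(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le A$ and to $0$ for $|y|\ge A+1$, with $|\chi'|\le2$. Since $\varepsilon A/L\le\eta\delta$, the functions $H_r^\pm=\mp\chi F_r$ satisfy the hypotheses of Proposition 2 for $w_\pm$ when $\eta$ is small. Because $\partial_{w_+}+\partial_{w_-}=2\partial_x$, equation (6) shows that the resulting profiles satisfy
$$q_r^+-q_r^-=\tfrac12\big(p_r^+-p_r^--2\chi\,\partial_xF_r\big)=\tfrac12(1-\chi)(p_r^+-p_r^-).$$
Their $L^1$ distance is at most $4\Pr(Z>A-1)=o(1/K)$. ∎

Full mediation therefore keeps the proxy learnable under every collection of stopping rules. The worst-case rate, however, falls from $K^{-1/2}$ to $(\log K)^{-1/2}$.

### 5.3 Testing for Direct Effects

The classical overidentification test rejects when the minimized LIML criterion is large [2]. Its analogue here rejects $\kappa_K=0$ when $\min Q>1+1/\log K$. Define the *risk* of a test as its largest rejection probability over $\{\kappa_K=0\}$ plus its largest acceptance probability over $\{\kappa_K\ge\gamma\rho_K^2\}$.

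**Proposition 6.** *If $\gamma>1$, the risk of this test tends to $0$. If $0<\gamma<1$, the smallest risk of any test tends to $1$.*

*Proof.* Suppose $\gamma>1$. Proposition 4(b) controls the first error. Under the alternative, $u\sigma(v,\alpha)\ge\sqrt{\gamma(1-\eta_K)}\,c_\delta$ for all $(v,\alpha)$. Proposition 4(a) then gives $\min Q\ge\psi(\sqrt\gamma\,c_\delta)-o(1)$ with probability tending to one, and $\psi(\sqrt\gamma\,c_\delta)>1$.

Now suppose $\gamma<\gamma'<1$, and let $a^2=\gamma'\rho_K^2$. In the null population, $\tau_Y=0$. In the alternative, $\tau_Y=\pm a$ with a fair sign. In both, $\tau_S$ is independent of $\tau_Y$ and uniform on the ball of radius $1/2$. By Weyl's inequality, $\kappa_K=a^2+O_P(K^{-1/2})$ under the alternative. It remains to construct rules, depending only on $\tau_Y$ and the $Y$ coordinate $W(\cdot)$ of the path, whose record laws are $o(1/K)$ apart.

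Choose $z_0<c_\delta$ close to $c_\delta$, and then $s<R$ close to $R$, so that
$$sz_0^2>\gamma'Rc_\delta^2,\qquad e^{z_0}+e^{-sz_0}<2,\qquad h:=R-s\le s-1 .$$
The rules will stop only at times $1$, $s$ and $R$. Constants below may depend on $\delta$, $z_0$ and $s$. We will bound the distance between the record laws by $C\omega$, where
$$\omega=\exp\Big(-\frac{sz_0^2}{2a^2}\Big)=K^{-sz_0^2/(\gamma'Rc_\delta^2)}=o(1/K).$$

*Step 1: the first look.* Put $q(0)=0$ and
$$q(z)=\frac{2(\cosh(sz)-1)}{e^{sz}-e^z},\qquad0<z\le z_0 .$$
This function is smooth on $[0,z_0]$. It is below $1$ because $e^z+e^{-sz}<2$ on $(0,z_0]$. Extend it linearly to zero at $\log2$, and by zero beyond. Then $q$ is Lipschitz and $\bar q=\max q<1$.

Let $x=W(1)$. Under the alternative, stop with probability $q(a|x|)$ if $x$ has the sign of $\tau_Y$, and otherwise continue. Under the null, stop with probability
$$q_0(x)=\tfrac12\,q(a|x|)\,e^{a|x|-a^2/2}\le\bar q .$$
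In both populations, the experiments stopped at time $1$ have sub-density $\phi q_0$.

*Step 2: the survivors nearly agree.* Let $g_+$, $g_-$ and $g_0$ be the sub-densities of $W(s)$ among survivors with effects $a$, $-a$ and $0$. Whatever the drift, $W(1)$ given $W(s)=y$ has the law of $U\sim\mathcal N(y/s,1-1/s)$. Hence
$$g_\pm(y)=\tfrac12\phi_s(y)e^{\pm ay-a^2s/2}\big(1-E[q(a|U|)\mathbf 1\{\pm U>0\}]\big),\qquad g_0(y)=\phi_s(y)\big(1-Eq_0(U)\big).$$
Put $D=g_++g_--g_0$, so that $\int D=0$. Put $A=sz_0/a$. For $|y|\le A$,
$$\frac{D(y)}{\phi_s(y)}=\cosh(ay)-1-\tfrac12Ef(aU,ay)+O(a^2),\qquad f(z,w)=q(|z|)\big(e^{w\operatorname{sgn}z}-e^{|z|}\big).$$
For $|w|\le sz_0$, the definition of $q$ gives $f(w/s,w)=2(\cosh w-1)$. In the same range, $f$ is Lipschitz in $z$, with $|\partial_zf|\le C(|z|+|w|)$ almost everywhere. So replacing $U$ by its mean changes $Ef(aU,ay)$ by at most $Ca^2(1+|y|)$. Writing $D^\circ=D\,\mathbf 1\{|y|\le A\}$, we obtain
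$$|D^\circ(y)|\le Ca^2(1+|y|)\phi_s(y),\qquad\|D-D^\circ\|_1\le4e^{-(A-sa)^2/(2s)}\le C\omega. \tag{7}$$
The second bound follows from the Gaussian tails of $W(s)$.

*Step 3: a difference equation for the remainder.* Between times $s$ and $R$, the drift moves a path by $\pm\ell$, where $\ell=ha$. Define
$$J(y)=\sum_{k\ge0}D^\circ(y-k\ell)\quad(y<0),\qquad J(y)=-\sum_{k\ge1}D^\circ(y+k\ell)\quad(y\ge0).$$
Then $J$ vanishes outside $[-A,A]$, and
$$J(y)-J(y-\ell)=D^\circ(y)-\Pi(y),\qquad\Pi(y)=\mathbf 1\{0\le y<\ell\}\sum_{k\in\mathbb Z}D^\circ(y+k\ell). \tag{8}$$
Using (7) and comparing the sums with integrals, for $|y|\le A$ we get
$$|J(y)|\le Ca^2(1+|y|+1/\ell)\,\phi_s(y)\le Ca\,\phi_s(y). \tag{9}$$

To bound $\Pi$, note that $D$ is the convolution of $\phi_{s-1}$ with a signed measure of mass zero and total variation at most $2$. Poisson summation gives
$$\int_0^\ell\Big|\sum_{k\in\mathbb Z}D(y+k\ell)\Big|\,dy\le2\sum_{j\ne0}\exp\Big(-\frac{2\pi^2j^2(s-1)}{h^2a^2}\Big)\le C\omega,$$
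because $(s-1)/h^2\ge1$ and $sz_0^2<2$. With (7), this shows $\|\Pi\|_1\le C\omega$.

*Step 4: the second look.* Let $\nu=c_1\phi_s\mathbf 1\{|y|\le A\}$ and
$$m_+=\nu+J,\qquad m_-(y)=\nu(y-\ell),\qquad m_0=m_++m_--D^\circ .$$
On $|y|\le A+\ell$, each of $g_+,g_-,g_0$ is at least $c\phi_s$, and $\phi_s(y-\ell)\le C\phi_s(y)$. By (7) and (9), we can fix $c_1$ so small that $0\le m_i\le g_i$ for all large $K$ and all $i\in\{+,-,0\}$. At time $s$, let a survivor of type $i$ run on to $R$ with probability $m_i/g_i$, evaluated at $W(s)$.

The sub-densities of the experiments stopped at $s$ then differ by $D-D^\circ$. For those that run on, add the remaining drift. By (8), the resulting sub-densities differ by
$$m_+(y-\ell)+m_-(y+\ell)-m_0(y)=D^\circ(y)-J(y)+J(y-\ell)=\Pi(y).$$
Adding the remaining Gaussian noise cannot increase the $L^1$ distance. The record laws are therefore within $\|D-D^\circ\|_1+\|\Pi\|_1\le C\omega$. ∎

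At fixed sample sizes, TC estimates $\kappa_K$ within $O_P(K^{-1/2})$. After peeking, direct effects with variance up to $\rho_K^2$ can be invisible to every test, and the rules that hide them vary across experiments only through the sign of the direct effect. For $\delta=1$, the substitution $x=e^{c_\delta}$ turns $\psi(c_\delta)=1$ into $(x-1)(x^2-x-1)=0$, so
$$\rho_K^2=\frac{\log^2\big(\frac{1+\sqrt5}2\big)}{\log K}.$$

## 6 Conclusion

Peeking separates two tasks that are equally feasible at fixed sample sizes. The covariance matrix, and the slope it defines under INSIDE, can no longer be estimated consistently from final summaries. An exact linear relation among the effects can still be found and tested, although slowly. The loss is easy to prevent: if a platform also stores each estimate at its planned sample size, the estimators of [4] apply to those snapshots unchanged.

Our results have several limits. They are asymptotic in $K$, and the tuning of $u$ is chosen for the sharp constant rather than for moderate archives. They use Gaussian tails out to order $\sqrt{\log K}$ standard errors, which is a stronger requirement than knowing $\Omega$. The constants in Propositions 3 and 5 are not sharp. The lower bound in Proposition 3 needs only rules that watch one secondary metric, whereas those in Propositions 5 and 6 also watch the primary metric. The latter two therefore concern primary metrics that are noisy but visible during the experiment.

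Finally, we have assumed that every experiment enters the archive. Schultzberg [12] gives a likelihood correction for archives whose entries were screened by a known rule. What can be learned when unknown screening and unknown stopping occur together remains open.
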